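# An Unbounded Gap Between Local and Global Uniqueness in Homomorphic Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In homomorphic matrix completion, a server completes a masked low-rank matrix, and decryption is guaranteed to be correct when this completion is unique. Liu, Li and Wang deduce uniqueness from injectivity of the sampling operator on a tangent space. In this paper, we study how far that deduction is from the truth when entries are observed independently with probability $p$.

First, we construct $n\times n$ matrices with coherence one, condition number one and rank $r$, for $r$ ranging in order from $\log^3 n$ to $n/\log n$. With high probability, their tangent condition holds at $p=O(r/n)$, yet a completion of less than half the rank exists up to $p=\Omega(r\sqrt{\log r}/n)$.

Secondly, we prove that the gap between the two thresholds is $O(\log n)$ for every $n\times n$ matrix over every field. For a $\mu_0$-incoherent matrix and $p\ge C\mu_0r\log(2\mu_0r)/n$, the only obstruction to uniqueness is, with high probability, an undersampled row or column.

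Finally, for $\mu_0r\le n^c$, we locate the worst-case threshold of the homomorphism property at $(1+o(1))\mu_0r\log(nr)/n$. Up to $c\mu_0r\log n/\log(\mu_0r\log n)$ keys leave it unchanged. We do not determine the largest possible gap, which lies between the orders $\sqrt{\log n}$ and $\log n$.

## 1 Introduction

Low-rank matrix completion asks for a matrix of rank $r$ that fits a random subset of entries [2]. Under the incoherence condition with parameter $\mu_0$, order $\mu_0rn\log n$ entries are necessary in the worst case [3]. Nuclear-norm minimization was shown to need at most a factor $\log(\mu_0r)$ more [4], and this factor has recently been removed [5, 6]. These recovery theorems compare nuclear norms. They do not exclude a second completion of rank at most $r$ and larger nuclear norm. A uniqueness claim at the optimal rate, restricted to incoherent competitors, was made by Balcan et al. and later withdrawn, as reported in [5].

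Uniqueness is exactly what the homomorphic scheme of Liu, Li and Wang [1] requires. Nodes mask their data matrix $M$ with $k$ keys, a server finds any low-rank completion of the ciphertext $M+KR$, and the nodes subtract the mask. Lemma 3 of [1] asserts that this succeeds whenever no nonzero tangent vector at the ciphertext vanishes on the observed entries. Its proof places every difference of two matrices of rank at most $r$ in the tangent space. This step fails already for $M=e_1e_1^\top$ and $X=e_2e_2^\top$.

For special observation patterns, local and global uniqueness are known to differ [7, 8]. One might still expect random sampling to reconcile them. For generic instances of fixed dimension, the two thresholds agree to first order, both in Euclidean rigidity [9] and in tensor completion [10].

In this paper, we show that **under uniform random sampling, the two thresholds can differ by an unbounded factor, which is at most logarithmic**. First, Theorem 1 gives a gap of order $\sqrt{\log r}$ for explicit, perfectly incoherent matrices of growing rank, with or without encryption. Then, Theorem 2 characterizes uniqueness for an arbitrary fixed matrix at slightly higher sampling rates. It also supplies a valid proof of the sample bound stated in Theorem 3 of [1]; we know of no earlier published one. Finally, Theorem 3 improves the sampling rate of the scheme.

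| | Sufficient value of $pn$, for $n\times n$ matrices |
|---|---|
| Stated in [1, Corollary 1] | $C(\mu_0r+k+\log n)\log n$ |
| Theorem 3(i) | $C(\mu_0r\log n+k\log(k+1))$ |
| Theorem 3(ii), for $\mu_0r\le n^c$ and few keys | $(1+o(1))\mu_0r\log(nr)$, which is sharp |

The upper bounds build on the sparse-basis counting of Golovnev, Regev and Weinstein [11] and its extension to all fields by Alon et al. [12]. Those papers treat matrices that vanish on a random pattern. We count deviations from an arbitrary low-rank matrix, and we replace their factor $\log n$ by $\log(pn)$. All our results concern uniqueness. We make no claim about privacy or running time.

## 2 The Uniqueness Problem

### 2.1 Notations and Preliminaries

**Notations**: The matrix $M$ has size $n_1\times n_2$ with $n_1\le n_2$, and rank $r\ge1$. We write $M=UV^\top$, where $U$ and $V$ have $r$ columns and have rows $u_i$ and $v_j$. The tangent space $T(M)$ consists of all matrices $UP^\top+QV^\top$. A real $M$ is *$\mu_0$-incoherent* if orthonormal bases of its column and row spaces have squared row norms at most $\mu_0r/n_1$ and $\mu_0r/n_2$, respectively.

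The set $\Omega$ contains each position independently with probability $p$, and $s=pn_1$. The space of matrices vanishing on $\Omega$ is $\Omega^\perp$. A *line* is a row or a column. Logarithms are natural, and *w.h.p.* means with probability tending to one as $n_1\to\infty$.

We use two published inequalities.

**Fact 1** (Zero patterns [13]). *Over any field, a sequence of $N$ polynomials of degree at most $d$ in $t$ variables has at most $\binom{Nd+t}{t}$ zero patterns.*

**Fact 2** (Generalized Hölder inequality [14]). *Let $f_1,\dots,f_q\ge0$ be functions of independent random variables, each of which is an argument of at most $\Delta$ of the functions, where $\Delta\ge1$. Then $\mathbb E\prod_\gamma f_\gamma\le\prod_\gamma(\mathbb Ef_\gamma^\Delta)^{1/\Delta}$.*

### 2.2 Problem Formulation

A *completion* of $M$ is a matrix that agrees with $M$ on $\Omega$. A *competitor* is a completion $X\ne M$ with $\operatorname{rank}X\le\operatorname{rank}M$. No incoherence is required of $X$.

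For real $M$, the ciphertext is $\overline M=M+KR$, where $K\in\mathbb R^{n_1\times k}$, $R\in\mathbb R^{k\times n_2}$ and $r+k\le n_1$. The keys have a joint density and are independent of $\Omega$, so $\operatorname{rank}\overline M=r+k$ almost surely. The *homomorphism property* [1, Definition 12] holds when neither $M$ nor $\overline M$ has a competitor.

### 2.3 Notions of Uniqueness

Column $j$ is *decodable* if the vectors $u_i$ with $(i,j)\in\Omega$ have rank $r$. Decodable rows are defined in the same way using the $v_j$. These notions do not depend on the factorization. We compare three increasing events:

- $\mathsf G(M)$: the matrix $M$ has no competitor.
- $\mathsf T(M)$: the tangent condition $\Omega^\perp\cap T(M)=\{0\}$ holds.
- $\mathsf L(M)$: every line is decodable.

An undecodable column can be changed within the column space without affecting any observed entry, and likewise for a row. Hence each of $\mathsf G$ and $\mathsf T$ implies $\mathsf L$.

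A competitor $X$ for $M$ gives the competitor $X+KR$ for $\overline M$. The homomorphism property is therefore the event $\mathsf G(\overline M)$.

## 3 Tangent Condition Can Hold Long Before the Homomorphism Property

We construct the separating example. The proofs are given in Appx. A.

### 3.1 Our Idea: Placing a Low-rank Matrix Next to a Sparse One

Let $n_1=n_2=n=mg$, and split the indices into $m$ blocks of size $g$. Put $h=\lceil3m/8\rceil$ and $r=2h+1$, and define

$$M_0(a,b)=\frac1m\sum_{|f|\le h}\cos\frac{2\pi f(a-b)}m,\qquad M=M_0\otimes\mathbf 1_{g\times g}.\tag{1}$$

The matrix $M/g$ is an orthogonal projection of rank $r$ with constant diagonal. Thus $M$ has coherence one and condition number one. We also have

$$M=D-(\mathrm{Id}_m-M_0)\otimes\mathbf 1_{g\times g},\qquad D=\mathrm{Id}_m\otimes\mathbf 1_{g\times g}.\tag{2}$$

The subtracted term has rank $m-r<m/4$. The matrix $D$ is sparse, so few of its ones are observed, and we can complete it with very small rank. By contrast, the column space of $M$ has no sparse nonzero vector, and this will give the tangent condition.

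Two earlier ideas lie behind the construction. A good code can have a generator matrix that is a low-rank matrix plus a sparse one [15], and a graph colouring yields a low-rank matrix with prescribed zeros (see [12]).

### 3.2 The Separation

Throughout this section, $m\ge\log^3n$, $g\ge\log n$ and $0\le k\le m/10$.

**Lemma 1.** *If $pg\ge400$, then w.h.p. both $\mathsf T(M)$ and $\mathsf T(\overline M)$ hold.*

**Lemma 2.** *If $pg\le\sqrt{\log m}/24$, then w.h.p. $D$ has a completion of rank at most $m/8$.*

**Theorem 1.** *(**Unbounded gap**) Let $M$ be given by (1), with $m\ge\log^3n$, $g\ge\log n$ and $0\le k\le m/10$. Suppose that*

$$\frac{600\,r}{n}\le p\le\frac{r\sqrt{\log r}}{24\,n}.$$

*Then w.h.p. the tangent condition holds for both plaintext and ciphertext, but $M$ has a completion of rank less than $r/2$. In particular, the homomorphism property fails.*

**Interpretation**: The matrix $M$ is an isolated solution of the rank-$r$ completion problem, yet it is far from having minimum rank. Knowledge of the keys does not remove the ambiguity, because the competitor $X+KR$ carries the true mask. The statement is asymptotic, and the constants are not optimized.

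## 4 Uniqueness Holds at Price of One Logarithm

In this section, $M$ is a fixed matrix over an arbitrary field. The proofs are given in Appx. B.

**Overview**: We replace incoherence by a condition on ranks. Lemma 4 shows that a competitor satisfies a similar condition after a few lines are deleted. Lemma 5 then excludes competitors that differ from $M$ in many entries, and Lemma 6 treats the remaining ones.

### 4.1 An Algebraic Version of Incoherence

For a row set $A$ and a column set $B$, let $\delta(A,B)=|A|/n_1+|B|/n_2$.

**Definition 1.** *(Spread) A matrix indexed by subsets of $[n_1]$ and $[n_2]$ is $\nu$-spread if deleting any rows $A$ and columns $B$ lowers its rank by at most $\nu\,\delta(A,B)$.*

Deleting all rows shows that the rank is at most $\nu$. Let $q_{\rm col}$ and $q_{\rm row}$ be the probabilities that a given column, or a given row, is undecodable. Put

$$\Lambda=\max(n_2q_{\rm col},\,n_1q_{\rm row}).$$

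Parts (ii) and (iii) of the next lemma are versions of standard facts about packing and sampling in matroids [16].

**Lemma 3.**

*(i) A $\mu_0$-incoherent real matrix of rank $r$ is $\mu_0r$-spread.*

*(ii) A $\nu$-spread matrix has a random row basis $I$, taking at most $n_1+1$ values, with $\mathbb P(i\in I)\le\nu/n_1$ for every $i$. The same holds for columns, with $n_2$ in place of $n_1$.*

*(iii) If $M$ is $\nu$-spread, then $q_{\rm col},q_{\rm row}\le re^{-s/\nu}$.*

### 4.2 Far and Near Competitors

Assume that $M$ is $\nu$-spread. Given a competitor $X$, fix rows $A$ and columns $B$ that minimize

$$\operatorname{rank}X_{A^c,B^c}+2\nu\,\delta(A,B).\tag{3}$$

Write $Y=X_{A^c,B^c}$ and $\delta=\delta(A,B)$. Let $S\subseteq A^c\times B^c$ be the set of positions where $Y$ differs from $M$, and let $\omega=|S|/(n_1n_2)$.

**Lemma 4.** *The matrix $Y$ is $2\nu$-spread, $\operatorname{rank}Y\le r-2\nu\delta$, and $\delta\le\nu\omega$.*

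We call $X$ *far* if $\omega\ge s^{-4}$, and *near* otherwise. In the next two lemmas, $s\ge C\nu\log(2\nu)$ for a sufficiently large absolute constant $C$.

**Lemma 5.** *A far competitor exists with probability at most $4\min(1/n_2,\,2^{-s/(44\nu)})$.*

**Lemma 6.** *The probability that $\mathsf L(M)$ holds and a near competitor exists is at most*

$$\min\big(e^{-\Lambda},\ 2n_1^{-1/2}\Lambda^2e^{3\Lambda}\big)\le2n_1^{-1/10}.$$

### 4.3 Characterization of Uniqueness

**Theorem 2.** *(**Single lines decide uniqueness**) There is an absolute constant $C$ such that the following holds for every nonzero $\nu$-spread matrix $M$ over every field. If $pn_1\ge C\nu\log(2\nu)$, then with probability at least $1-6n_1^{-1/10}$,*

$$M\text{ has no competitor}\iff\text{every line is decodable}.$$

*If $pn_1\ge C\beta\nu\log(2n_2)$ with $\beta\ge1$, then $M$ has no competitor with probability at least $1-n_2^{-\beta}$.*

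**Interpretation**: Above the first rate, the tangent condition does imply uniqueness, outside an event of small probability. Theorem 1 has $\nu=r$, so the factor $\log(2\nu)$ cannot be replaced by $o(\sqrt{\log\nu})$. The last assertion, applied to $\overline M$, recovers Theorem 3 of [1].

Let $p_{\mathsf T}$ and $p_{\mathsf G}$ be the rates at which $\mathsf T(M)$ and $\mathsf G(M)$ have probability $1/2$.

**Corollary 1.** *For large $n$, every nonzero $n\times n$ matrix satisfies $p_{\mathsf G}/p_{\mathsf T}=O(\log n)$. When $n$ is a perfect square, some real matrix of coherence one satisfies $p_{\mathsf G}/p_{\mathsf T}=\Omega(\sqrt{\log n})$.*

## 5 Few Keys Cost No Extra Samples to First Order

We now return to the encryption scheme. The proofs are given in Appx. C.

**Lemma 7.** *Let $M$ be real and $\mu_0$-incoherent. Almost surely, $\overline M$ is $\max(\mu_0r,r+k)$-spread. Moreover, a line is decodable for $\overline M$ exactly when it is decodable for $M$ and has at least $r+k$ observed entries.*

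**Theorem 3.** *(**Sample complexity of the homomorphism property**) There are absolute constants $C',c>0$ such that the following statements hold.*

*(i) For every $\mu_0$-incoherent $M$ of rank $r$, the homomorphism property holds w.h.p. if*

$$pn_1\ge C'\big(\mu_0r\log n_2+k\log(k+1)\big).$$

*(ii) Let $n_1=n_2=n$, fix $\eta\in(0,1)$, and suppose that*

$$\mu_0r\le n^c,\qquad k\le\frac{c\,\mu_0r\log n}{\log(\mu_0r\log n)}.$$

*Put $p^*=\mu_0r\log(nr)/n$. If $p\ge(1+\eta)p^*$, the property holds w.h.p. for every $\mu_0$-incoherent $M$ of rank $r$. If $p\le(1-\eta)p^*$ and $n/(\mu_0r)$ is an integer, it fails w.h.p. for some such $M$.*

**Interpretation**: The threshold $p^*$ does not depend on $k$. For example, when $\mu_0$ and $r$ are constant, order $\log n/\log\log n$ keys can be used at the worst-case sampling rate of the unencrypted problem.

## 6 Conclusion and Future Work

The tangent condition can underestimate the number of samples needed for the homomorphism property by a factor of order $\sqrt{\log n}$. For square matrices, it never does so by more than order $\log n$. Closing this gap is the main open question. It would also be interesting to decide whether $k\log(k+1)$ in Theorem 3(i) can be replaced by $k$, which Lemma 7 shows to be necessary.

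## References

[1] X.-Y. Liu, Z. Li, X. Wang. Homomorphic matrix completion. NeurIPS, 2022.

[2] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[3] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory, 2010.

[4] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. IEEE Trans. Inf. Theory, 2020.

[5] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[6] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[7] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. arXiv:0902.3846.

[8] A. Shapiro, Y. Xie, R. Zhang. Matrix completion with deterministic pattern: a geometric perspective. arXiv:1802.00047.

[9] A. Lew, E. Nevo, Y. Peled, O. Raz. Sharp threshold for rigidity of random graphs. Bull. London Math. Soc., 2023.

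[10] H. Hamaguchi, S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

[11] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. arXiv:1607.04842.

[12] N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873.

[13] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.

[14] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.

[15] Z. Dvir. On the non-rigidity of generating matrices of good codes. Note written up by O. Goldreich, 2016.

[16] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. Math. Program., 1998.

[17] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

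## A Proofs for Section 3

Let $\kappa=pg$, and let $a(i)$ be the block containing the index $i$. The *cell* $(a,b)$ is the product of row block $a$ and column block $b$. We take $n$ large throughout.

### A.1 Proof of Lemma 1

**Connectivity within cells.** View the observed entries of a cell as a bipartite graph on its rows and columns. Except with probability $4^ge^{-\kappa g/200}=o(1)$, every set of at least $g/2$ rows has an edge to every set of at least $g/100$ columns.

On this event, some component contains more than $0.99g$ columns. Otherwise, we could split the components into two groups, each containing at least $g/100$ columns. One group would contain at least half of the rows, and these rows would have no edge to the columns of the other group.

By symmetry, two given columns of block $b$ are therefore connected in cell $(a,b)$ with probability at least $0.97$. These events are independent over $a$. By Hoeffding's inequality, the two columns are connected in at least $0.9m$ cells, except with probability $e^{-m/200}$.

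Since $m\ge\log^3n$, w.h.p. this holds for all pairs of columns in a common block, and likewise for rows. Also, every cell contains an observed entry, except with probability $m^2e^{-\kappa g}=o(1)$. Fix an $\Omega$ with these properties.

**Injectivity on a larger space.** Let $W\subset\mathbb R^m$ consist of the real trigonometric polynomials of degree at most $h+\lceil k/2\rceil$, evaluated at the points $2\pi a/m$. It has dimension at least $r+k$. A nonzero element has at most $2h+2\lceil k/2\rceil<0.9m$ zeros.

Let $T^+$ be the space of matrices of the form

$$Z_{ij}=x_j(a(i))+y_i(a(j)),\qquad x_j,y_i\in W.$$

Suppose that $Z\in T^+$ vanishes on $\Omega$. An observed entry $(i,j)$ in cell $(a,b)$ gives $x_j(a)=-y_i(b)$. Hence $x_j(a)=x_{j'}(a)$ whenever $j$ and $j'$ are connected in that cell.

For $j,j'$ in a common block, $x_j-x_{j'}$ thus has at least $0.9m$ zeros, so it is zero. The same argument applies to the $y_i$. It follows that $Z$ is constant on each cell. Every cell contains an observed entry, so $Z=0$. Since $T(M)\subseteq T^+$, the event $\mathsf T(M)$ holds.

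**Random keys.** Consider the linear map

$$(P,Q)\longmapsto\big([U,K]P^\top+Q[V,R^\top]^\top\big)\big|_\Omega.$$

When both bracketed factors have rank $r+k$, the event $\mathsf T(\overline M)$ says that this map attains rank $(r+k)(2n-r-k)$, the dimension of $T(\overline M)$.

Choose special keys for which both factors have rank $r+k$ and have all their columns in $W\otimes\mathbf 1_g$. Then $T(\overline M)\subseteq T^+$, so this rank is attained. Some minor of that size is therefore a nonzero polynomial in the keys. It is almost surely nonzero at the random keys. ∎

### A.2 Proof of Lemma 2

By monotonicity, assume $\kappa=\sqrt{\log m}/24$. Then $p\le1/2$. Let $E$ be the set of observed positions in the diagonal cells, and put $\Delta=\log n$.

W.h.p. $|E|\le2\kappa n$. A given line contains more than $\Delta$ elements of $E$ with probability at most $(e\kappa/\Delta)^\Delta$, which is smaller than any fixed power of $1/n$. We condition on a set $E$ with $|E|\le2\kappa n$ and at most $\Delta$ elements in each line.

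**Reduction to colouring.** We will colour $E$ with $q=\lfloor m/8\rfloor$ colours so that distinct elements $(i,j),(i',j')$ of the same colour satisfy

$$(i,j')\notin\Omega\quad\text{and}\quad(i',j)\notin\Omega.\tag{4}$$

Let $A_\gamma$ and $B_\gamma$ be the sets of rows and columns used by colour $\gamma$. By (4), the rectangle $A_\gamma\times B_\gamma$ meets $\Omega$ exactly in that colour class. Hence $\sum_\gamma\mathbf 1_{A_\gamma}\mathbf 1_{B_\gamma}^\top$ is a completion of $D$ of rank at most $q$.

**Colouring one cell at a time.** At stage $b=1,\dots,m$, we reveal the cells $(a,b)$ and $(b,a)$ for $a<b$, and we colour the elements of $E$ in cell $(b,b)$. The newly revealed entries are independent of the earlier stages. Below, $A_\gamma$ and $B_\gamma$ denote the sets at the start of the stage.

Call a colour *open* if it was used at most $36\kappa g$ times before this stage. There are at least $q-m/18\ge m/18$ open colours.

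Fix $(i,j)\in E$ in cell $(b,b)$. An open colour $\gamma$ is *available* to $(i,j)$ if $\Omega$ misses both $\{i\}\times B_\gamma$ and $A_\gamma\times\{j\}$. This has probability at least

$$(1-p)^{72\kappa g}\ge e^{-144\kappa^2}=m^{-1/4}.$$

Let $\xi_\gamma$ be the indicator of availability, and let $N=\sum_\gamma\xi_\gamma$, summed over the open colours. Then $\mathbb EN\ge m^{3/4}/18$.

Each new position affects at most $\Delta$ indicators, because each line contains at most $\Delta$ elements of $E$. Fact 2 gives

$$\mathbb Ee^{-N/\Delta}\le\prod_\gamma\big(\mathbb Ee^{-\xi_\gamma}\big)^{1/\Delta}\le e^{-\mathbb EN/(2\Delta)}.$$

Since $m\ge\log^3n$, we obtain

$$\mathbb P(N\le2\Delta^2)\le\exp\Big(2\Delta-\frac{m^{3/4}}{36\Delta}\Big)\le n^{-3}.$$

By a union bound, w.h.p. every element of $E$ has more than $2\Delta^2$ available colours at its stage.

Any available colour satisfies (4) against all elements from earlier stages. Within its own cell, an element violates (4) with at most $2\Delta^2$ other elements. A greedy choice among the available colours therefore completes the stage. ∎

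### A.3 Proof of Theorem 1

We have $3m/4<r\le m$, so the stated range implies $400\le pg\le\sqrt{\log m}/24$. Lemma 1 gives both tangent conditions.

In (2), replace $D$ by the completion from Lemma 2. The result is a completion of $M$ of rank at most $m/8+(m-r)<3m/8<r/2$. ∎

## B Proofs for Section 4

We use two facts from linear algebra. First, Sylvester's inequality gives

$$\operatorname{rank}M_{A^c,B^c}\ge\operatorname{rank}U_{A^c}+\operatorname{rank}V_{B^c}-r,$$

so it suffices to check Definition 1 for rows and for columns separately. Secondly, if $I$ is a row basis and $J$ is a column basis of a matrix $Y$, then $Y_{IJ}$ is invertible and

$$Y_{ij}=Y_{iJ}\,Y_{IJ}^{-1}\,Y_{Ij}.\tag{5}$$

Recall that $\nu\ge r\ge1$. We choose $C$ so large that $s\ge C\nu\log(2\nu)$ implies

$$s\ge88\nu\qquad\text{and}\qquad2^{s/(44\nu)}\ge s^{42}.\tag{6}$$

This is possible because the hypothesis gives $s/\log s\ge C\nu/(2+\log_2C)$.

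### B.1 Proof of Lemma 3

(i) Take $U$ with orthonormal columns. If deleting the rows $A$ lowers its rank by $\ell$, then its column space contains $\ell$ orthonormal vectors supported on $A$. Hence $\ell\le\sum_{i\in A}\|u_i\|^2\le\mu_0r|A|/n_1$. Columns are treated in the same way.

(ii) Give the rows weights $x_i\ge0$, and build a basis greedily in order of increasing weight. The number of its rows with weight above $\tau$ equals the rank lost by deleting all rows with weight above $\tau$. This is at most $(\nu/n_1)\,|\{i:x_i>\tau\}|$.

Integrating over $\tau$ shows that the basis has weight at most $(\nu/n_1)\sum_ix_i$. The minimax theorem now gives a distribution on bases with the required marginals. Carathéodory's theorem reduces its support to at most $n_1+1$ bases.

(iii) Reveal the vectors $u_i$ at independent exponential times of rate one. Let $\ell(\tau)$ be the codimension of the span of those revealed by time $\tau$. By spreadness, at least $\ell(\tau)n_1/\nu$ vectors lie outside this span, and the arrival of any of them lowers $\ell$ by one. Therefore

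$$\frac{d}{d\tau}\mathbb E\ell\le-\frac{n_1}{\nu}\,\mathbb E\ell.$$

Taking $\tau=-\log(1-p)\ge p$ gives $q_{\rm col}\le\mathbb E\ell(\tau)\le re^{-s/\nu}$. The bound for rows follows in the same way, since $n_2\ge n_1$. ∎

### B.2 Proof of Lemma 4

Comparing the minimizer of (3) with larger pairs shows that $Y$ is $2\nu$-spread. Comparing it with the empty pair gives $\operatorname{rank}Y\le r-2\nu\delta$.

Take independent random row and column bases $I_0,J_0$ of $M$ from Lemma 3(ii), and define

$$d=|I_0\cap A|+|J_0\cap B|+|S\cap(I_0\times J_0)|.$$

The matrix $M_{I_0J_0}$ has rank $r$. Deleting a line or changing an entry lowers the rank by at most one, so

$$\operatorname{rank}Y_{I_0\setminus A,\,J_0\setminus B}\ge r-d.\tag{7}$$

It follows that $2\nu\delta\le\mathbb Ed\le\nu\delta+\nu^2\omega$. Hence $\delta\le\nu\omega$, and also

$$\mathbb Ed\le2\nu^2\omega.\tag{8}$$

∎

### B.3 Proof of Lemma 5

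**Step 1: a short description.** Let $X$ be far. In addition to $I_0,J_0$, take random bases $I_1,J_1$ of $Y$ from Lemma 3(ii).

Choose a maximal independent subset of the rows $I_0\setminus A$ of $Y$, and extend it by rows of $I_1$ to a row basis $I$. By (7), $I$ contains at least $r-d$ elements of $I_0$. Since $|I|\le r$, we have $|I\triangle I_0|\le2d$. Construct a column basis $J$ in the same way.

Let $\Gamma$ consist of the positions of $S$ that lie in the rows $I$ or the columns $J$. Since $I\subseteq I_0\cup I_1$ and $J\subseteq J_0\cup J_1$,

$$\mathbb E|\Gamma|\le3\nu|S|\Big(\frac1{n_1}+\frac1{n_2}\Big)\le6\nu\omega n_2.$$

Moreover, $|A|+|B|\le\nu\omega n_2$ by Lemma 4, and $\mathbb E[2d]\le4\nu\omega n_2$ by (8) and $\nu\le n_2$. Adding the three bounds, we find an outcome in which

$$|A|,\ |B|,\ |I\triangle I_0|,\ |J\triangle J_0|,\ |\Gamma|\ \le\ t:=\lfloor11\nu\omega n_2\rfloor.\tag{9}$$

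If $t=0$, then (5) gives $X=M$. So $t\ge1$, and consequently $t\ge5\nu\omega n_2$. We conclude that

$$t\ge t_0:=\lceil5\nu n_2s^{-4}\rceil,\qquad p|S|=s\omega n_2\ge\theta_t:=\frac{st}{11\nu}.\tag{10}$$

**Step 2: counting descriptions.** For $t\ge t_0$, a *template of size $t$* is a tuple $(I_0,J_0,A,B,I,J,\Gamma)$ that obeys the size bounds in (9) and the following conditions:

- $I_0$ and $J_0$ lie in the fixed supports given by Lemma 3(ii) for $M$.
- $I\subseteq A^c$, $J\subseteq B^c$ and $|I|=|J|\le r$.
- $\Gamma$ lies in the union of the rows $I$ and the columns $J$.

The family of templates does not depend on $\Omega$.

For a set of $N\le2\nu n_2$ elements, the number of subsets of size at most $t$ is at most

$$s^{4t}(1+s^{-4})^N\le s^{4t}e^t\le s^{5t}.$$

In particular, $n_2+1\le s^{5t}$. Each of the seven components thus has at most $s^{5t}$ choices given the preceding ones. There are at most $s^{35t}$ templates of size $t$.

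**Step 3: one template.** Fix a template of size $t$. In the rows $I$ and the columns $J$, treat the entries in $\Gamma$ as variables, and set all other entries equal to those of $M$. For $(i,j)\in A^c\times B^c$, define

$$f_{ij}=Y_{iJ}\operatorname{adj}(Y_{IJ})\,Y_{Ij}-M_{ij}\det Y_{IJ}.$$

When $I$ is empty, this means $f_{ij}=-M_{ij}$. These polynomials have at most $t$ variables and degree at most $r+1\le2\nu$. By (5), their values at a competitor with this template are $\det(Y_{IJ})(Y_{ij}-M_{ij})$, which are nonzero exactly on $S$.

Call the template *bad* if, for some assignment of the variables, the set of positions with $f_{ij}\ne0$ has size at least $\theta_t/p$ and misses $\Omega$. By (10), every far competitor produces a bad template.

We bound the probability of being bad by double sampling [17]. Let $\Omega'$ be an independent copy of $\Omega$, and put $\Omega^+=\Omega\cup\Omega'$. Given an $\Omega$ for which the template is bad, fix a witnessing set. Since $\theta_t\ge8$, Chebyshev's inequality shows that $\Omega'$ contains at least $\theta_t/2$ of its positions with probability at least $1/2$.

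Conditionally on $\Omega^+$, each position of $\Omega^+$ lies outside $\Omega$ independently, with probability $(1-p)/(2-p)\le1/2$. We apply Fact 1 to the polynomials indexed by $\Omega^+$ and take a union bound over their zero patterns. This gives

$$\mathbb P(\text{bad})\le2\cdot2^{-\theta_t/2}\;\mathbb E\binom{2\nu|\Omega^+|+t}{t}.$$

The binomial coefficient is at most $s^{6t}\exp\big(s^{-6}(2\nu|\Omega^+|+t)\big)$. The size $|\Omega^+|$ is binomial with mean at most $2sn_2$, so

$$\mathbb E\exp(2\nu s^{-6}|\Omega^+|)\le\exp(8\nu n_2s^{-5})\le e^t.$$

Hence $\mathbb P(\text{bad})\le2s^{7t}\,2^{-st/(22\nu)}$.

**Step 4: summation.** By (6), the probability that a far competitor exists is at most

$$\sum_{t\ge t_0}2s^{42t}\,2^{-st/(22\nu)}\le4\cdot2^{-st_0/(44\nu)}.$$

The two claimed bounds follow from $t_0\ge1$ and from $2^{st_0/(44\nu)}\ge s^{5t_0}\ge n_2$. ∎

### B.4 Proof of Lemma 6

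**Step 1: only a few row vectors change.** Let $X$ be near, and take $I_0,J_0,d$ as in B.2. Let $A'$ be the set of rows that have a position of $S$ in the columns $J_0$. Then $\mathbb E|A'|\le\nu\omega n_1$. By (8),

$$\mathbb E\big[d+s^2|A'|/n_1\big]\le2\nu^2s^{-4}+\nu s^{-2}<1.$$

Fix an outcome with $d=0$ and $|A'|\le n_1/s^2$. Inequality (7) and Lemma 4 force $\operatorname{rank}Y=r$ and $\delta=0$. Thus $Y=X$, and $X_{I_0J_0}=M_{I_0J_0}$ is invertible.

Using (5), write $M_{ij}=\langle u_i,v_j\rangle$ with $u_i=M_{iJ_0}$ and $v_j=M_{I_0J_0}^{-1}M_{I_0j}$. Write $X_{ij}=\langle u_i',v_j'\rangle$ in the same way. Then $A'=\{i:u_i'\ne u_i\}$. Put $B'=\{j:v_j'\ne v_j\}$. Since $X\ne M$, the two sets are not both empty.

If $j\in B'$, $i\notin A'$ and $(i,j)\in\Omega$, then $\langle u_i,v_j'-v_j\rangle=0$. Together with the symmetric statement, this gives:

(a) Every column in $B'$ is undecodable once its observations in the rows $A'$ are discarded.

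(b) Every row in $A'$ is undecodable once its observations in the columns $B'$ are discarded.

If $\mathsf L(M)$ holds, some observation must have been discarded, so we also have:

(c) $\Omega$ meets $A'\times B'$.

**Step 2: union bound.** Fix sets $A',B'$ of sizes $a,b\ge1$, with $a\le n_1/s^2$. Such sets can exist only if $p\le n_1^{-1/2}$, and they satisfy $pa\le1/s$.

The $b$ column conditions in (a), the $a$ row conditions in (b), and condition (c) involve disjoint sets of positions. They are therefore independent.

A column that satisfies (a) and has no observation in $A'$ is undecodable. Its condition in (a) thus has probability at most $q_{\rm col}(1-p)^{-a}$. Similarly, each row condition has probability at most $q_{\rm row}(1-p)^{-b}$. Since $(1-p)^{2a}\ge1/2$, all the conditions hold with probability at most

$$pab\,q_{\rm row}^a\,q_{\rm col}^b\,(1-p)^{-2ab}\le pab\,q_{\rm row}^a\,(2q_{\rm col})^b.$$

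Summing over $A'$ and $B'$ gives at most

$$p\sum_{a,b\ge1}ab\,\frac{\Lambda^a}{a!}\,\frac{(2\Lambda)^b}{b!}=2p\Lambda^2e^{3\Lambda}\le2n_1^{-1/2}\Lambda^2e^{3\Lambda}.$$

Different columns are sampled independently, and so are different rows. Hence we also have $\mathbb P(\mathsf L(M))\le e^{-\Lambda}$.

If $e^\Lambda\ge n_1^{1/10}$, this last bound is at most $n_1^{-1/10}$. Otherwise, since $\Lambda^2\le e^\Lambda$, the union bound is at most $2n_1^{-1/10}$. ∎

### B.5 Proof of Theorem 2

The event $\mathsf G(M)$ always implies $\mathsf L(M)$. By Lemmas 5 and 6, the converse fails with probability at most $4/n_2+2n_1^{-1/10}\le6n_1^{-1/10}$.

The second hypothesis forces $\nu\le n_2$, so it implies the first. Since $\mathsf L(M)$ fails with probability at most $2\Lambda$, the same lemmas give

$$\mathbb P(\mathsf G(M)\text{ fails})\le2\Lambda+2\Lambda^2e^{3\Lambda}+4\cdot2^{-s/(44\nu)}.$$

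By Lemma 3(iii), $\Lambda\le n_2^2(2n_2)^{-C\beta}$. For large $C$, the right-hand side is at most $n_2^{-\beta}$. ∎

### B.6 Proof of Corollary 1

Let $\nu\le n$ be the least constant for which $M$ is $\nu$-spread. After transposing if necessary, there is a nonempty row set $A$ whose deletion lowers the rank by exactly $\nu|A|/n$.

A decodable column has at least that many observations in $A$. Since $\mathsf T(M)$ implies $\mathsf L(M)$, Markov's inequality at rate $p_{\mathsf T}$ gives $\nu\le2np_{\mathsf T}$.

Now put $p=\max(2p_{\mathsf T},\,C\nu\log(2\nu)/n)$, which is $O(p_{\mathsf T}\log n)$. We may assume $p\le1$. A sample at rate $p$ stochastically dominates the union of two independent samples at rate $p_{\mathsf T}$. Thus $\mathsf L(M)$ has probability at least $3/4$, and Theorem 2 gives $p_{\mathsf G}\le p$ for large $n$.

The lower bound is Theorem 1 with $m=g=\sqrt n$. ∎

## C Proofs for Section 5

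### C.1 Proof of Lemma 7

We have $\overline M=[U,K][V,R^\top]^\top$. The keys have a density, so almost surely every row set $I$ satisfies

$$\operatorname{rank}[U,K]_I=\min\big(|I|,\ \operatorname{rank}U_I+k\big).$$

This gives the criterion for decodable columns. It also shows that deleting the rows $A$ lowers the rank by

$$\max\big(r+k-n_1+|A|,\ r-\operatorname{rank}U_{A^c}\big).$$

The first term is at most $(r+k)|A|/n_1$, because $r+k\le n_1$. The second is at most $\mu_0r|A|/n_1$ by Lemma 3(i). The factor $[V,R^\top]$ is treated in the same way. ∎

### C.2 Proof of Theorem 3

Put $\bar\nu=\max(\mu_0r,r+k)$, and condition on keys satisfying Lemma 7. If $s\ge C\bar\nu\log(2\bar\nu)$, then Theorem 2 and Lemma 3(iii) bound the failure probability by

$$6n_1^{-1/10}+2n_2\Big(re^{-s/(\mu_0r)}+\mathbb P\big(\mathrm{Bin}(n_1,p)<r+k\big)\Big).\tag{11}$$

(i) We have $\bar\nu\le2\max(\mu_0r,k)$ and $\mu_0r\le s\le n_2$. For large $C'$, the hypothesis therefore implies both $s\ge C\bar\nu\log(2\bar\nu)$ and $s\ge2(r+k)$. The binomial tail is then at most $e^{-s/8}$, and (11) tends to zero.

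(ii) By monotonicity, take $p=(1+\eta)p^*$. Put $s_0=\mu_0r\log n\le s$. For large $n$, we have $2\bar\nu\le s_0$ and $\log s_0\le2c\log n$. Hence

$$\bar\nu\log(2\bar\nu)\le(\mu_0r+k)\log s_0\le3c\,s_0.$$

Choosing $c\le1/(3C)$ makes (11) applicable.

We have $2nr\,e^{-s/(\mu_0r)}=2(nr)^{-\eta}$. Also $r+k=o(s)$, so Chernoff's bound gives

$$\mathbb P\big(\mathrm{Bin}(n,p)<r+k\big)\le e^{-s}\Big(\frac{es}{r+k}\Big)^{r+k}=e^{-(1-o(1))s}\le n^{-1-\eta+o(1)}.$$

Thus (11) tends to zero.

For the converse, we use the block-diagonal example of Candès and Tao [3]. Let $g=n/(\mu_0r)$, and pad $\mathrm{Id}_r\otimes\mathbf 1_{g\times g}$ with zeros to size $n\times n$. This matrix is $\mu_0$-incoherent.

A column is undecodable if it has no observation in one of the $r$ row blocks. This gives $nr$ independent events, each of probability $(1-p)^g\ge(nr)^{-1+\eta-o(1)}$. W.h.p. one of them occurs. Then $\mathsf L(M)$ fails, and so does the homomorphism property. ∎
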